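\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hyps}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\popl}{\mathcal{L}}
\newcommand{\regret}{\mathrm{Reg}}
\newcommand{\wh}{\widehat h}
\newcommand{\wl}{\widehat\ell}
\newcommand{\wc}{\widehat c}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Learning from Attribution Sets: A Short Proof by Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from attribution sets, each conversion is reported only as a window of $k$ candidate clicks, and the position of the converting click in the window follows a known prior $\pi$. Applebaum et al.\ (COLT 2026) gave a regret bound for Empirical Risk Minimization in this model. We give a short, self-contained proof of their theorem, for the same algorithm and under the same hypotheses. Up to small errors, the random part of the empirical objective is a quadratic form in independent variables. Its diagonal carries the signal, and a random bipartition of the clicks turns the rest into a sum of independent centered terms. The proof needs no combinatorial identities and no covering numbers, and it removes the pseudo-dimension term from the bound.
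\end{abstract}

\section{Introduction}

A conversion model predicts whether a click on an advertisement will lead to a purchase. When browsers prevent tracking across sites, the labels needed to train such a model are hidden: a purchase can be traced to a group of candidate clicks, but not to one of them. \citet{abcgkm26} call this group an \emph{attribution set}. They assume that the converting click sits at a random position of the set, drawn from a prior $\pi$, and they build a debiased empirical loss from the sets. Their main theorem says that Empirical Risk Minimization (ERM) with this loss attains roughly the supervised rate, multiplied by $1/\|\pi\|_2^2$.

The difficulty in proving this is dependence. The sets overlap, the location of the $j$-th set depends on all earlier labels, and the weight a click receives depends on the labels of its neighbors. The original analysis computes the law of each entry of the $j$-th set by counting binary strings. It then runs two uniform convergence arguments, a Rademacher argument over the sample and a covering argument over the placement of the sets.

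\subsection{Our contributions}

We replace this analysis with two observations. First, if each set is indexed by the \emph{time} of its conversion rather than by its rank, the sum over the sets is a quadratic form in independent variables. Its mean can be read off the diagonal, and one decoupling step bounds its expected uniform deviation (Theorem~\ref{thm:quad}). Second, passing from ranks to times adds or removes only about $\sqrt n$ sets, a cost that the confidence term already covers.

The result is Theorem~\ref{thm:main}, which implies Theorem~2 of \citet{abcgkm26} and drops one of its three terms. We use no result of that paper, not even the unbiasedness of the estimator. The only outside facts we need are symmetrization, contraction, and the inequalities of McDiarmid and Chernoff, all stated in Section~\ref{sec:tools}. The complete proof consists of Appendices~\ref{app:quad} and~\ref{app:main}. A separate example shows that the one logarithm in our bound is necessary, up to a $\log\log$ factor (Remark~\ref{rem:log}).

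\subsection{Related literature}

The closest work is \citet{abcgkm26}, which contains the only earlier proof we know; our references to it follow the arXiv version. The model and the algorithm are theirs. We also keep three ideas from their proof. These are to replace binomial tails by $1$, to apply McDiarmid's inequality separately to the sample and to the placement of the sets, and to observe that the expected total weight of a click is bounded independently of $k$.

Writing the risk as a label-free term plus a covariance is a device from Learning from Label Proportions. Our centered form parallels the bag-level loss of \citet{adgkk25}, who in turn credit \citet{bdgkks25} for centering in the case of square loss. In those papers the bags are disjoint, and hence independent.

Decoupling a quadratic form by a random bipartition is classical. See \citet{bt87}, the monograph of \citet{dg99}, and the exposition in \citet[Section~6.1]{v18}, whose one-line identity we reproduce. In learning theory, \citet{clv08} analyze ERM for ranking by splitting a $U$-statistic into a sum of independent terms and a degenerate remainder. What is new here is the reduction of attribution sets to a form where decoupling applies.

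\section{Preliminaries and Notation}\label{sec:setup}

\subsection{The learning problem}

\noindent\textbf{The observation model.}
The sample $S=\langle (X_1,Y_1),\ldots,(X_n,Y_n)\rangle$ is i.i.d.\ from a distribution $\cD$ on $\cX\times\{0,1\}$, and $(X,Y)$ denotes a generic draw. A time $s$ with $Y_s=1$ is a \emph{conversion}. Put $p=\PP(Y=1)$, $M_t=\sum_{s\le t}Y_s$ and $M=M_n$. The learner sees $X_1,\ldots,X_n$ and the attribution sets $A_1,\ldots,A_M$, where $A_j$ belongs to the $j$-th conversion. We write $A_j[i]$ for the $i$-th feature vector of $A_j$.

\medskip\noindent\textbf{The adversary.}
Let $\pi$ be a probability vector on $[k]=\{1,\ldots,k\}$, extended by $\pi[i]=0$ for integers $i\notin[k]$. Put $\Sigma=\sum_i\pi[i]^2$ and $\pi_{\min}=\min_{i\in[k]}\pi[i]$. For each conversion, the adversary independently picks a window of $k$ consecutive clicks in which the position of the conversion has law $\pi$. We realize this by drawing positions $r_1,\ldots,r_n$ i.i.d.\ from $\pi$, independently of $S$, one for \emph{every} time. If the $j$-th conversion occurs at a time $s\in\{k,\ldots,n-k+1\}$, then
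\begin{equation}\label{eq:window}
A_j[i]=X_{s-r_s+i},\qquad i\in[k].
\end{equation}
The sets of conversions outside this range are never used, so their definition is immaterial.

\medskip\noindent\textbf{Learning goal.}
Let $\hyps$ be a class of functions $h:\cX\to[0,1]$, and write the loss as $\ell(z,y)=f_1(z)+yf_2(z)$. Throughout, $|f_1(h(x))|\le F_1$ and $|f_2(h(x))|\le F_2$ for all $h\in\hyps$ and $x\in\cX$, and $f_2$ is $L$-Lipschitz on $[0,1]$. The risk is $\popl(h)=\E\,\ell(h(X),Y)$ and the regret is $\regret(h)=\popl(h)-\inf_{h'\in\hyps}\popl(h')$.

\medskip\noindent\textbf{Further notation.}
For a vector $z=(z_h)_{h\in\hyps}$ let $\|z\|=\sup_{h}|z_h|$. As usual, suprema over $\hyps$ are assumed measurable. With $\sigma_1,\ldots,\sigma_n$ independent uniform signs, independent of everything else, the Rademacher complexity is $R_n(\hyps)=\frac1n\,\E\sup_{h}\big|\sum_{t=1}^n\sigma_th(X_t)\big|$.

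\subsection{Standard tools}\label{sec:tools}

For (T1) and (T2) see \citet[Lemma~6.3, Theorems~4.4 and~4.12]{lt91}. For (T3) and (T4) see \citet{m98}.
\begin{itemize}
\item[(T1)] \emph{Symmetrization.} For independent bounded random vectors $\xi_t$, $\E\|\sum_t(\xi_t-\E\xi_t)\|\le2\,\E\|\sum_t\sigma_t\xi_t\|$.
\item[(T2)] \emph{Contraction.} For fixed vectors $z_t$ and reals $|v_t|\le a$, $\E\|\sum_t\sigma_tv_tz_t\|\le a\,\E\|\sum_t\sigma_tz_t\|$. If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\E\sup_h|\sum_{t=1}^n\sigma_t\phi(h(X_t))|\le2LnR_n(\hyps)$.
\item[(T3)] \emph{McDiarmid's inequality.} Suppose a function $\Phi$ of $n$ independent variables changes by at most $a$ when any one variable is changed. Then $\PP\big(\Phi>\E\Phi+a\sqrt{n\lambda/2}\big)\le e^{-\lambda}$ for all $\lambda>0$.
\item[(T4)] \emph{Chernoff's bound.} $\PP(M<np/2)\le e^{-np/8}$.
\end{itemize}

\section{A Covariance Estimator from Attribution Sets}\label{sec:quad}

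Define vectors $G(x)$ and $c$, indexed by $h\in\hyps$, by
\[
G_h(x)=f_2(h(x))-\E f_2(h(X)),\qquad c=\E[Y\,G(X)].
\]
Then $\E\,G(X)=0$, $\|G(x)\|\le2F_2$ and $\|c\|\le2pF_2$. The risk is
\[
\popl(h)=\E f_1(h(X))+p\,\E f_2(h(X))+c_h\,,
\]
so what must be learned from the attribution sets is the covariance $c$. We summarize the $j$-th set by
\[
V_j=\sum_{i=1}^k\pi[i]\,G(A_j[i]),\qquad\text{so that }\|V_j\|\le2F_2 .
\]
Fix a deterministic set of times $I\subseteq\{k,\ldots,n-k+1\}$, and let $Q$ be the sum of $V_j$ over the conversions that occur in $I$. By \eqref{eq:window}, click $t$ has position $t-s+r_s$ in the window of a conversion at time $s$. Hence
\begin{equation}\label{eq:Q}
Q=\sum_{s\in I}\sum_{t=1}^n w_{st}\,G(X_t),\qquad w_{st}=Y_s\,\pi[t-s+r_s].
\end{equation}
The triples $(X_s,Y_s,r_s)$ are independent. The weight $w_{st}$ depends only on triple $s$, and $G(X_t)$ only on triple $t$.

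\begin{theorem}\label{thm:quad}
Let $p\le1/2$ and $K=1+4\log(1+4np)$. Then $\E Q=|I|\,\Sigma\,c$, and for every $\lambda>0$, with probability at least $1-2e^{-\lambda}$,
\[
\big\|Q-|I|\,\Sigma\,c\big\|\le 8KLn\,R_n(\hyps)+8F_2\sqrt{n\lambda}\,.
\]
\end{theorem}

We outline the argument here and give it in full in Appendix~\ref{app:quad}.

\begin{proof}[Proof sketch]
The diagonal of \eqref{eq:Q} is a sum of independent terms, each with mean $\Sigma c$. For the rest, split the times at random into two groups, and keep the terms with $s$ in the first group and $t$ in the second. Each off-diagonal term survives with probability $1/4$. Given the first group, what survives is a sum of independent centered vectors $G(X_t)$ with constant weights. Contraction removes the weights at the price of the largest one, whose mean is at most $\log(1+4np)$. McDiarmid's inequality then gives the tail bound.
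\end{proof}

\section{From the Covariance Estimator to the ERM Guarantee}\label{sec:erm}

\subsection{The ERM algorithm}

We recall the algorithm of \citet{abcgkm26} without change. As in their theorem, the learner knows $\pi$, $p$, and the label-free means $\E f_1(h(X))$ and $\E f_2(h(X))$. Let $B_{n,p,a}=\PP(\mathrm{Bin}(n,p)\ge a)$, and abbreviate $b_j=B_{n,p,j+k}$ and $b'_j=B_{n-1,p,j+k-1}$. Set
\begin{align*}
\beta_1(j,i)&=\frac{\pi[i]\,b_j}{p}+\Big(b'_j-\frac{1-p\,b'_j}{1-p}\Big)(1-\pi[i]),
\qquad
\beta_0(j,i)=\frac{1-p\,b'_j}{1-p}\,(1-\pi[i]),\\
\wl(h,j,i)&=\frac{f_2(h(A_j[i]))}{\beta_1(j,i)}+\frac{\E f_1(h(X))}{b_j}-\frac{\beta_0(j,i)\,\E f_2(h(X))}{\beta_1(j,i)\,b_j}\,.
\end{align*}
The output $\wh$ is a minimizer over $\hyps$ of
\begin{equation}\label{eq:erm}
\wl_M(h)=\frac1{\frac{np}2-2k+1}\sum_{k\le j\le\min\{np/2,\,M\}-k}\wl(h,j),
\qquad
\wl(h,j)=\frac1\Sigma\sum_{i=1}^k\pi[i]^2\,\wl(h,j,i).
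\end{equation}

\subsection{The regret bound}

\begin{theorem}\label{thm:main}
Suppose $p,\delta\in(0,1/2]$, $k\le np/8$, and $np\ge16\log\frac1{\delta\,p\,\pi_{\min}}$. Then, with probability at least $1-\delta$, every minimizer $\wh$ of \eqref{eq:erm} satisfies
\[
\regret(\wh)=O\left(\frac{L\,R_n(\hyps)\log(np)}{\Sigma}+\frac{F_2}{\Sigma}\sqrt{\frac{\log(1/\delta)}{n}}\right),
\]
where $O(\cdot)$ hides only an absolute constant.
\end{theorem}

Theorem~2 of \citet{abcgkm26} has the same hypotheses, with an unspecified large constant in place of $16$. Its conclusion is
\begin{equation}\label{eq:original}
\regret(\wh)=\widetilde O\left(\frac{L\,R_n(\hyps)}{\Sigma}+\frac{F_2}{\Sigma}\sqrt{\frac{\log(1/\delta)}{n}}+\frac{F_2}{\Sigma}\sqrt{\frac{p\,\min\{\mathrm{PDim}(\hyps),k\}}{n}}\right).
\end{equation}
Here $\mathrm{PDim}$ is the pseudo-dimension, and $\widetilde O$ suppresses logarithms of $np$, $L$, $\Sigma$ and $F_2$, though not of $1/\delta$. Theorem~\ref{thm:main} therefore gives \eqref{eq:original} with the third term deleted. Its full proof is in Appendix~\ref{app:main}.

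\begin{proof}[Proof sketch]
With high probability $M\ge np/2$, and then \eqref{eq:erm} uses a fixed number $N$ of sets. The tails $b_j$ and $b'_j$ are exponentially close to $1$. Replacing them by $1$ turns the objective into a positive multiple of $\popl(h)+\wc_h-c_h$, where $\wc=\frac p{N\Sigma}\sum_jV_j$. The $j$-th conversion occurs near time $j/p$. So, for a deterministic interval $I$, the sums $\sum_jV_j$ and $Q$ differ in $O(\sqrt{n\log(1/\delta)})$ terms, and Theorem~\ref{thm:quad} bounds $\|\wc-c\|$.
\end{proof}

\begin{remark}
Deleting the third term can improve the rate. Let $\hyps$ consist of the functions $h(x)=\frac12(1+\langle u,x\rangle)$, with $u$ and $x$ in the unit ball of an infinite-dimensional Hilbert space. Then $R_n(\hyps)\le1/\sqrt n$, while the pseudo-dimension is infinite. For square loss, a uniform prior, and constant $p$ and $\delta$, the bound \eqref{eq:original} is $\widetilde O(k^{3/2}/\sqrt n)$, whereas Theorem~\ref{thm:main} gives $\widetilde O(k/\sqrt n)$.
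\end{remark}

\begin{remark}\label{rem:log}
The logarithm that \eqref{eq:original} allows in front of $R_n(\hyps)$ is necessary. Appendix~\ref{app:log} gives instances with $p=1/2$ on which this factor must be $\Omega(\log n/\log\log n)$, even if the third term of \eqref{eq:original} is kept. The calculation in Appendix~B of \citet{abcgkm26} arrives at an absolute constant in this position. That form is stronger than their stated theorem, and the example shows that it does not hold in general.\footnote{The covering step there chooses a separate net for each attribution set and then maximizes over the union of these nets. Approximating one hypothesis on all sets at once calls for their product.}
\end{remark}

\section{Conclusions and Future Work}

Once the attribution sets are indexed by time, their overlaps appear only in the off-diagonal part of a quadratic form, and decoupling reduces the analysis of ERM to the supervised case. Two questions remain.
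\begin{itemize}
\item We bounded the weight of every click by the largest weight. Using the variance of the weights instead may improve the dependence on $p$ and $\Sigma$.
\item The example behind Remark~\ref{rem:log} concerns this particular algorithm. We do not know whether an estimator that caps the weight of each click avoids the logarithm.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:quad}}\label{app:quad}

We first record the usual Rademacher bound, with bounded weights.

\begin{lemma}\label{lem:weights}
Let $T\subseteq[n]$, and let $(v_t,X_t)_{t\in T}$ be independent pairs, with $X_t$ distributed as $X$ and $|v_t|\le a$ for a constant $a$. Then
\[
\E\Big\|\sum_{t\in T}\big(v_tG(X_t)-\E[v_tG(X_t)]\big)\Big\|\le8a\,Ln\,R_n(\hyps).
\]
\end{lemma}

\begin{proof}
Adding independent pairs with $v_t=0$, we may assume $T=[n]$. Apply (T1), and then the first part of (T2) conditionally on the pairs. This bounds the left side by $2a\,\E\|\sum_t\sigma_tG(X_t)\|$. With $\phi=f_2-f_2(0)$ we have $G_h(x)=\phi(h(x))-\E\,\phi(h(X))$. The triangle inequality, Jensen's inequality and the second part of (T2) now give
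\[
\E\Big\|\sum_t\sigma_tG(X_t)\Big\|\le2\,\E\sup_h\Big|\sum_t\sigma_t\phi(h(X_t))\Big|\le4Ln\,R_n(\hyps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
For $s\ne t$, the vector $G(X_t)$ is centered and independent of $w_{st}$, so this term of \eqref{eq:Q} has mean zero. A diagonal term has mean $\E\,\pi[r_s]\cdot\E[Y_sG(X_s)]=\Sigma c$. Hence $\E Q=|I|\,\Sigma\,c$. Put $\Phi=\|Q-\E Q\|$.

\medskip\noindent\textbf{The weights.}
Each row of $(w_{st})$ is nonnegative and sums to $Y_s\le1$. Let $U_t=\sum_{s\in I}w_{st}$ be the total weight of click $t$. Since
\[
\sum_{s\in I}\E\,\pi[t-s+r_s]=\sum_{r=1}^k\pi[r]\sum_{s\in I}\pi[t-s+r]\le1,
\]
we have $\E[U_t\mid S]\le1$ for every $S$, and $\E U_t\le p$. The summands of $U_t$ are independent and lie in $[0,1]$, where $e^z\le1+2z$. Thus $\E e^{U_t}\le\prod_{s\in I}(1+2\,\E w_{st})\le e^{2p}\le1+4p$. By Jensen's inequality,
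\begin{equation}\label{eq:maxload}
\E\max_tU_t\le\log\Big(1+\sum_{t=1}^n\E\big[e^{U_t}-1\big]\Big)\le\log(1+4np).
\end{equation}

\noindent\textbf{Controlling $\E\Phi$.}
Let $D=\sum_{s\in I}w_{ss}G(X_s)$ be the diagonal part of $Q$, so that $\E D=\E Q$. Lemma~\ref{lem:weights} with $a=1$ gives $\E\|D-\E Q\|\le8Ln\,R_n(\hyps)$.

For the off-diagonal part, let $T$ be a uniformly random subset of $[n]$, independent of everything else. The event $\{s\notin T,\ t\in T\}$ has probability $1/4$ if $s\ne t$, and $0$ if $s=t$. Therefore
\[
Q-D=4\,\E_T\sum_{t\in T}v_t\,G(X_t),\qquad v_t=\sum_{s\in I\setminus T}w_{st}\in[0,U_t].
\]
Condition on $T$ and on $(Y_s,r_s)_{s\notin T}$. The $v_t$ become constants, while the $(X_t)_{t\in T}$ remain i.i.d.\ copies of $X$. So each $v_tG(X_t)$ with $t\in T$ is centered, and Lemma~\ref{lem:weights} applies with $a=\max_tv_t$. By Jensen's inequality,
\[
\E\|Q-D\|\le4\,\E\Big\|\sum_{t\in T}v_t\,G(X_t)\Big\|\le32Ln\,R_n(\hyps)\;\E\max_tU_t\,.
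\]
Adding the two parts and using \eqref{eq:maxload} gives $\E\Phi\le8KLn\,R_n(\hyps)$.

\medskip\noindent\textbf{Controlling $\Phi-\E\Phi$.}
Row $s$ of \eqref{eq:Q} contributes a vector of norm at most $2F_2$. For fixed $S$, changing $r_s$ affects only this row, so it changes $\Phi$ by at most $4F_2$.

Now fix the positions and replace one pair $(X_t,Y_t)$. Changing $X_t$ moves $Q$ by at most $4F_2U_t$, and then changing $Y_t$ moves it by at most $2F_2$. Averaging over the positions and using $\E[U_t\mid S]\le1$, we see that $\E[\Phi\mid S]$ changes by at most $6F_2$.

Apply (T3) to $\Phi$ given $S$, and to $\E[\Phi\mid S]$. With probability at least $1-2e^{-\lambda}$,
\[
\Phi\le\E\Phi+(4+6)F_2\sqrt{n\lambda/2}\le\E\Phi+8F_2\sqrt{n\lambda}\,.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:erm}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\[
m=\lfloor np/2\rfloor-k,\qquad N=m-k+1,\qquad\lambda=\log(12/\delta),\qquad\eta=e^{-np/8}/\pi_{\min}.
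\]
The hypothesis on $k$ gives $N\ge np/4$. The hypothesis on $np$, together with $e^{-z}\le1/z$, gives
\[
\eta\le\delta p\,e^{-np/16}\le\min\{\delta/2,\ 8/n\}\le1/4.
\]
We argue on the event $\{M\ge np/2\}$, which by (T4) fails with probability at most $\delta/2$. On this event $\wh$ minimizes $\frac1N\sum_{j=k}^m\wl(h,j)$. Define $\wc=\frac p{N\Sigma}\sum_{j=k}^mV_j$.

\medskip\noindent\textbf{Removing the binomial tails.}
Fix $k\le j\le m$ and $i\in[k]$. Since $j+k\le np/2$, (T4) gives $b_j\ge1-\eta\pi[i]$. Also $b'_j\ge b_j$, because deleting one trial loses at most one success. Hence $\gamma=p(1-b'_j)/(1-p)$ lies in $[0,\eta\pi[i]]$, and the definitions read
\[
p\,\beta_1(j,i)=\pi[i]\,b_j-(1-\pi[i])\gamma\in\big[(1-\eta)\pi[i],\ \pi[i]\big],
\qquad
\beta_0(j,i)=(1-\pi[i])(1+\gamma).
\]
Substituting $\E f_1(h(X))=\popl(h)-\E[Yf_2(h(X))]$, we get
\[
\wl(h,j,i)-\frac{\popl(h)}{b_j}
=\frac p{\pi[i]}\Big(\theta_1f_2(h(A_j[i]))-\theta_2(1-\pi[i])\,\E f_2(h(X))\Big)-\theta_3\,\E[Yf_2(h(X))],
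\]
where $\theta_1=\pi[i]/(p\beta_1(j,i))$, $\theta_2=\theta_1(1+\gamma)/b_j$ and $\theta_3=1/b_j$. All three lie between $1$ and $(1+\eta)/(1-\eta)^2\le1+5\eta$. Replacing them by $1$ changes the right side by at most $15\eta pF_2/\pi[i]$, and turns it into $\frac p{\pi[i]}G_h(A_j[i])-c_h$. Now average over $i$ with weights $\pi[i]^2/\Sigma$, and uniformly over $j$. For all $h\in\hyps$,
\begin{equation}\label{eq:clean}
\Big|\frac1N\sum_{j=k}^m\wl(h,j)-\kappa\,\popl(h)-(\wc_h-c_h)\Big|\le\frac{15\eta pF_2}{\Sigma}\le\frac{60F_2}{n\Sigma},
\end{equation}
where $\kappa=\frac1N\sum_{j=k}^m1/b_j\in[1,1+5\eta]$ does not depend on $h$.

\medskip\noindent\textbf{From ranks to times.}
Let $t_0=\lfloor(k-1)/p\rfloor$, $t_1=\lfloor m/p\rfloor$ and $I=\{t_0+1,\ldots,t_1\}$. Then $t_0\ge k-1$ and $t_1\le n/2\le n-k$, so Theorem~\ref{thm:quad} applies to $I$. Moreover $\big||I|-N/p\big|\le1$.

The sum $Q$ runs over the ranks $M_{t_0}<j\le M_{t_1}$, while $\wc$ uses the ranks $k-1<j\le m$. The means of $M_{t_0}$ and $M_{t_1}$ are within $p\le1/2$ of $k-1$ and $m$, respectively. Apply (T3) with $a=1$ to $\pm M_{t_0}$ and $\pm M_{t_1}$. Outside an event of probability $4e^{-\lambda}$,
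\begin{equation}\label{eq:ranks}
\Big\|\sum_{j=k}^mV_j-Q\Big\|\le2F_2\big(|M_{t_0}-(k-1)|+|M_{t_1}-m|\big)\le2F_2\big(\sqrt{2n\lambda}+1\big)\le4F_2\sqrt{n\lambda}\,.
\end{equation}

\noindent\textbf{Finishing the proof.}
With probability at least $1-\delta/2-6e^{-\lambda}=1-\delta$, we have $M\ge np/2$, and both \eqref{eq:ranks} and the bound of Theorem~\ref{thm:quad} hold. Using $p/N\le4/n$ and $\|\Sigma c\|\le F_2$,
\[
\|\wc-c\|=\frac p{N\Sigma}\Big\|\sum_{j=k}^mV_j-\frac Np\,\Sigma\,c\Big\|
\le\frac4{n\Sigma}\Big(8KLn\,R_n(\hyps)+12F_2\sqrt{n\lambda}+F_2\Big).
\]
Apply \eqref{eq:clean} to the minimizer $\wh$ and to an arbitrary competitor. Since $\kappa\ge1$,
\[
\regret(\wh)\le\kappa\,\regret(\wh)\le2\|\wc-c\|+\frac{120F_2}{n\Sigma}
\le\frac{64KL\,R_n(\hyps)}\Sigma+\frac{96F_2}\Sigma\sqrt{\frac\lambda n}+\frac{128F_2}{n\Sigma}\,.
\]
Finally, $K=O(\log(np))$ because $np\ge8$, and $\lambda=O(\log(1/\delta))$ because $\delta\le1/2$. \qed

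\subsection{The example for Remark~\ref{rem:log}}\label{app:log}

This example plays no part in the proof of Theorem~\ref{thm:main}. Let $n\to\infty$ with $\delta$ fixed. Take the square loss, so that $f_2(z)=1-2z$, $L=2$ and $F_2=1$. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit, so that $c=0$. Set
\[
k=\Big\lfloor\frac{\log n}{8\log\log n}\Big\rfloor,\qquad
\pi=\Big(\frac12,\frac1{2k-2},\ldots,\frac1{2k-2}\Big),\qquad
d=\lceil n^{3/4}\rceil,\qquad
\tau=\sqrt{\frac{kd}{2n}}\,.
\]
For large $n$ the hypotheses of Theorem~\ref{thm:main} hold, and $1/4\le\Sigma\le1/2$. Let $\hyps$ consist of $h_0\equiv1/2$ and, for each $E\subset[0,1]$ with $|E|\le d$, the function $h_E$ equal to $1$ on $E$ and to $1/2+\tau$ elsewhere. Then
\[
\regret(h_E)=\tau^2,\qquad G_{h_0}=0,\qquad G_{h_E}=-(1-2\tau)\mathbf 1_E,\qquad R_n(\hyps)\le\frac dn+\frac1{\sqrt n}\le\frac{2d}n\,.
\]

The interval $I$ of Appendix~\ref{app:main} contains at least $n/(8k)$ disjoint blocks $\{s+1,\ldots,s+k\}$. Call a block \emph{aligned} if $Y_{s+i}=1$ and $r_{s+i}=i$ for all $i\in[k]$. In that case $U_{s+1}\ge k/2$. Blocks are aligned independently, each with probability at least $(4k)^{-k}\ge n^{-1/8}$. By Chebyshev's inequality, at least $d$ blocks are aligned with probability $1-o(1)$.

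Let $E$ consist of the first feature vectors of $d$ aligned blocks. Then $Q_{h_E}\le-(1-2\tau)kd/2$. By \eqref{eq:ranks}, taken with $\lambda=\log n$, and since $p/(N\Sigma)\ge4/n$, we have $\wc_{h_E}\le-kd/n=-2\tau^2$ with probability $1-o(1)$. By \eqref{eq:clean}, the averaged objective at $h_E$ minus its value at $h_0$ is at most $(\kappa-2)\tau^2+O(1/n)<0$. So ERM does not return $h_0$, and with probability $1-o(1)$,
\[
\regret(\wh)=\tau^2\ge\max\Big\{\frac k4\,R_n(\hyps),\ n^{-1/4}\Big\}.
\]
The second and third terms of \eqref{eq:original} are at most $n^{-1/2+o(1)}$ here. The factor multiplying the first term must therefore be $\Omega(k)=\Omega(\log n/\log\log n)$. \qed

\end{document}
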